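# Tight Lower Bounds for the Edge-Aware Weisfeiler-Leman Algorithm under Equivariant Structural Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

The NC-1-WL algorithm and its neural version NC-GNN (Liu et al., 2024) strengthen message passing by aggregating over the edges among the neighbors of each node. On a graph with $m$ edges and $T$ triangles, this adds $O(T)$ messages and at most $\min(m,3T)$ representations to each layer. We prove that both overheads are worst-case optimal, up to constant factors, among all networks whose computation graph is built equivariantly from the graph structure alone. The preprocessing may take unlimited time, and the network may have any depth and width. For all sufficiently large $T\le m^{3/2}$, there is a graph on which matching one NC-1-WL iteration on binary features requires $\Omega(T)$ extra messages and $\Omega(\min(m,T))$ extra representations. For dense $n$-node graphs, the bounds are $\Omega(n^3)$ and $\Omega(n^2)$. These two bounds also hold without node features when the preprocessing has bounded radius. The results use no complexity assumption. They concern the size of the computation graph, not the running time of arbitrary algorithms.

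## 1 Introduction

Message passing graph neural networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler-Leman (1-WL) algorithm (Xu et al., 2019; Morris et al., 2019). Liu et al. (2024) proposed a simple way past this limit. Their NC-1-WL algorithm lets each node also see the colors on the edges among its neighbors. It lies strictly between 1-WL and 3-WL, and their NC-GNN model attains its power. The price is three extra messages per triangle in every layer. A graph with $m$ edges can have $\Theta(m^{3/2})$ triangles, so this price can far exceed the cost of ordinary message passing.

The graph stays fixed while the features change across layers and training steps. One may therefore hope to pay for the triangles only once. We could precompute subgraph counts, structural coefficients, virtual nodes or new edges, and then run cheap message passing on the result. On some graphs this reduces $\Theta(m^{3/2})$ messages to $O(m)$, as Section 3 shows. This work asks **whether equivariant preprocessing of the graph structure can always deliver the expressiveness of NC-1-WL with fewer messages or representations than NC-GNN uses**.

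We show that it cannot. We model an architecture by its *wiring*, the labeled directed graph along which it passes messages. We assume only that the wiring does not depend on the node features and that it respects the automorphisms of the graph. Under these assumptions, we determine the worst-case overhead of matching NC-1-WL up to constant factors. It is $\Theta(T)$ wires and $\Theta(\min(m,T))$ representations, exactly as in NC-GNN. In particular, on some dense graphs, matching one iteration of NC-1-WL takes as many wires, up to a constant factor, as running 3-WL.

The hard instances come from a classical graph on $2(p+1)$ nodes on which $\mathrm{PSL}_2(p)$ acts. On a natural family of features for this graph, one NC-1-WL iteration separates all $2(p-2)!$ isomorphism classes, while every equivariant wiring below our bounds separates none. We also transfer the bounds to graphs without features, for preprocessing of bounded radius.

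## 2 Preliminaries

A graph $G=(V,E)$ is finite, simple and undirected. It has $n$ nodes, $m$ edges and $T$ triangles, and $\mathcal N_v$ is the set of neighbors of $v$. A *feature assignment* $x$ is a function on $V$. Multisets are written $\{\!\{\cdots\}\!\}$. The *histogram* of a function is the multiset of its values.

**The NC-1-WL algorithm.** Starting from $c_v^{(0)}=x(v)$, NC-1-WL computes

$$c_v^{(\ell+1)}=\Bigl(c_v^{(\ell)},\ \{\!\{c_u^{(\ell)}\mid u\in\mathcal N_v\}\!\},\ \{\!\{\{\!\{c_u^{(\ell)},c_w^{(\ell)}\}\!\}\mid u,w\in\mathcal N_v,\ uw\in E\}\!\}\Bigr).$$

It distinguishes two attributed graphs if their multisets of colors differ at some iteration. NC-GNN realizes the third component by summing $\mathrm{MLP}(\boldsymbol h_u+\boldsymbol h_w)$ over the edges $uw$ among the neighbors of $v$.

**The projective line.** Call a prime $p$ *admissible* if $p\equiv1\pmod4$ and $p\ge257$. Let $\chi$ be the quadratic character of $\mathbb F_p$, so that $\chi(-1)=1$. Let $\mathbb P=\mathbb F_p\cup\{\infty\}$ be the set of one-dimensional subspaces of $\mathbb F_p^2$. The group $\Gamma=\mathrm{PSL}_2(p)$ is nonabelian and simple, has order $p(p^2-1)/2$, and acts faithfully and 2-transitively on $\mathbb P$.

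## 3 The Wiring Framework

In this section, we define the architectures to which the lower bounds apply.

**Definition 1** (Wiring). A *wiring* over $G$ is a finite directed multigraph $S$ with an arbitrary labeling $\lambda$ of its vertices and arcs. We call the vertices *units* and the arcs *wires*. The units include the nodes of $G$, and the wires include one *base wire* in each direction along every edge of $G$. All other units and wires are *auxiliary*, and their labels say so.

**Definition 2** (Equivariance). A wiring $S$ is *equivariant* if every automorphism of $G$ extends to a label-preserving automorphism of $S$.

Every deterministic, isomorphism-invariant construction from $G$ gives an equivariant wiring, however long it takes to compute.

**Message passing on a wiring.** Given features $x$, put $x(s)=\bot$ for auxiliary units and $c^{(0)}(s)=(\lambda(s),x(s))$. Let $M^{(\ell)}$ be the multiset of the colors $c^{(\ell)}(s)$ of all units, and define

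$$c^{(\ell+1)}(s)=\Bigl(c^{(\ell)}(s),\ \{\!\{(\lambda(e),c^{(\ell)}(s'))\mid e\text{ is a wire from }s'\text{ to }s\}\!\},\ M^{(\ell)}\Bigr).\tag{1}$$

We say that $S$ *separates* two feature assignments if they give different multisets $M^{(\ell)}$ for some $\ell$.

Consider any network that updates each unit from its own state, its incoming messages and a global readout. By induction, its states are functions of the colors in Eq. (1). If $S$ does not separate $x$ and $y$, the network therefore has the same graph-level output on both, whatever its depth, width and precision. Wires count messages, and units count stored representations, as in the analysis of Liu et al. (2024). If different layers use different wires, $S$ is their union.

**The wiring of NC-GNN.** Create a unit for each edge $uw$ that lies in a triangle. Add wires into it from $u$ and $w$, and a wire from it to each common neighbor of $u$ and $w$. In one round of Eq. (1), this unit learns the multiset of the colors of its two ends. In the next round, every node receives these multisets for all edges among its neighbors. Two rounds thus simulate one NC-1-WL iteration. The wiring is equivariant and has

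$$\text{at most }9T\text{ auxiliary wires and at most }\min(m,3T)\text{ auxiliary units.}\tag{2}$$

**Many triangles do not force many wires.** Let $V=\mathbb F_2^{2j}$ carry a nondegenerate alternating form, and join $u$ and $w$ when $\langle u,w\rangle=1$. This graph has $T=\Theta(m^{3/2})$. Bits $a,b$ satisfy $2ab=a+b-(a\oplus b)$. Taking $a=\langle v,u\rangle$ and $b=\langle v,w\rangle$ gives, for any edge messages $f_{uw}$,

$$\sum_{\substack{uw\in E\\u,w\in\mathcal N_v}}f_{uw}=\frac12\sum_{s\in\mathcal N_v}\Bigl(\sum_{\substack{uw\in E\\s\in\{u,w\}}}f_{uw}-\sum_{\substack{uw\in E\\u+w=s}}f_{uw}\Bigr).$$

It therefore suffices to wire each edge unit $uw$ to the three nodes $u$, $w$ and $u+w$. This is equivariant, because $u+w$ is the unique node with neighborhood $\mathcal N_u\triangle\mathcal N_w$. Here NC-GNN is computed exactly with $O(m)$ wires. A lower bound has to exclude every shortcut of this kind.

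## 4 The Lower Bounds

Our main result shows that both bounds in Eq. (2) are tight. The proofs for this section are in Appendix A.

**Theorem 1.** *For every admissible prime $p$ and every $k\ge1$, there is a $p$-regular graph $G$ with*

$$n=2k(p+1),\qquad m=kp(p+1),\qquad T=kp(p^2-1)/6,$$

*and there are features $x,y:V\to\{0,1\}$, such that the following hold.*

1. *One iteration of NC-1-WL distinguishes $(G,x)$ from $(G,y)$.*
2. *Every equivariant wiring over $G$ that separates $x$ and $y$ has at least $T/40$ auxiliary wires and at least $m/5$ auxiliary units.*

Each of the two bounds holds no matter how much of the other resource is used. Varying $p$ and $k$ covers all ratios of triangles to edges.

**Corollary 2.** *There is a constant $c>0$ for which the following hold, where the bounds refer to equivariant wirings that separate all pairs of binary features distinguished by one NC-1-WL iteration.*

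1. *If $1/c\le T\le m^{3/2}$, some graph with at most $m$ edges and $T$ triangles requires $cT$ auxiliary wires and $c\min(m,T)$ auxiliary units.*
2. *If $d\ge257$ and $n\ge2(d+1)$, some graph with at most $n$ nodes and maximum degree at most $d$ requires $cnd^2$ auxiliary wires and $cnd$ auxiliary units.*

**The hard graph.** We use the double cover associated with the Paley two-graph (Seidel, 1976; Taylor, 1977). The nodes of $G_p$ are the nonzero vectors of $\mathbb F_p^2$, taken up to multiplication by nonzero squares. Two nodes $u,v$ are adjacent when $\chi(\det(u,v))=1$. This relation is well defined and symmetric, and $\Gamma$ acts on $G_p$ by automorphisms.

Sending a vector to its span gives a two-to-one map $\pi:V(G_p)\to\mathbb P$. We call $\pi^{-1}(P)$ the *fiber* over $P$. A function $z$ on $\mathbb P$ defines the features $x_z=z\circ\pi$.

**Lemma 3.** *The graph $G_p$ is $p$-regular. Any three fibers induce either two triangles or a hexagon. In the first case, call the corresponding triple of points coherent. The triple $\{\infty,a,b\}$ is coherent if and only if $\chi(a-b)=1$. Exactly half of all triples are coherent, and $G_p$ has $|\Gamma|/3$ triangles.*

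The features in Theorem 1 mark the six nodes over a coherent triple and over an incoherent triple, respectively. The task is thus to tell two triangles from a hexagon inside a host graph that is known in advance.

**Why small wirings fail.** Suppose that $\Gamma$ acts on $G$ and that each of its elements extends to $S$. For a unit or wire $a$, let $\Gamma_a$ be the subgroup of those elements that have an extension fixing $a$. The index of $\Gamma_a$ is at most the number of images of $a$ under all extensions. A small wiring therefore has large groups $\Gamma_a$. The large subgroups of $\mathrm{PSL}_2(p)$ are very restricted, and we show that they confine each unit to information about at most two fibers.

**Lemma 4.** *Let $G$ be the disjoint union of $G_p$ and a possibly empty graph, on which $\Gamma$ acts trivially and the features are fixed. Let $S$ be a wiring over $G$ to which every element of $\Gamma$ extends. Assume at least one of the following:*

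- *(W) $|\Gamma_e|>60$ for every auxiliary wire $e$;*
- *(U) $|\Gamma_s|>p+1$ for every auxiliary unit $s$.*

*Then $S$ does not separate $x_z$ and $x_{z'}$ whenever $z$ and $z'$ have the same histogram.*

On these features, a wiring below the threshold gains nothing over a model that ignores the edges.

**Theorem 5.** *Let $p$ be admissible, and consider $G_p$ with the features $x_z$, where $z$ ranges over the bijections $\mathbb P\to\{0,\dots,p\}$. These attributed graphs form $2(p-2)!$ isomorphism classes, and one NC-1-WL iteration distinguishes any two classes. An equivariant wiring with fewer than $T/20$ auxiliary wires, or fewer than $p(p-1)/2$ auxiliary units, separates no two of them.*

**Graphs without features.** So far, the preprocessing sees the entire structure but none of the features. It may instead be given the entire input, provided that it works locally. For $X\subseteq V(H)$, let $B_H(X)$ be the subgraph induced by the nodes within distance $r$ of $X$.

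**Definition 3** (Local scheme). An *$r$-local scheme* assigns a wiring $S(H)$ to each graph $H$, subject to two conditions.

1. Every unit and wire has an *anchor*, which is a nonempty set of nodes at pairwise distance at most $r$. The anchor of a node $v$ is $\{v\}$, and the anchor of a wire contains the anchors of its ends. Write $S(H)[X]$ for the part anchored inside $X$.
2. Every isomorphism $\varphi:B_H(X)\to B_{H'}(X')$ with $\varphi(X)=X'$ induces an isomorphism $S(H)[X]\to S(H')[X']$ that acts as $\varphi$ on nodes and anchors. These induced maps are compatible with composition and with restriction to subsets of $X$.

Examples include the wiring of NC-GNN, counts of small connected subgraphs, and ego networks of bounded radius. A scheme *separates* $H$ and $H'$ if Eq. (1), run with constant features, gives different multisets on $S(H)$ and $S(H')$ in some round.

**Theorem 6.** *For every admissible $p$ and every $r\ge1$, there are two graphs without features, each with $(p+1)(p+6r)+6$ edges and $T=p(p^2-1)/6$ triangles, that NC-1-WL distinguishes. Every $r$-local scheme that separates them uses at least $T/20$ auxiliary wires and $p(p-1)/2$ auxiliary units on each.*

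For $r\le p$, these bounds are $\Omega(m^{3/2})$ and $\Omega(m)$. For constant $r$, they are also $\Omega(n^3)$ and $\Omega(n^2)$.

## 5 Related Work

Veličković (2022) argues that expressive GNNs can be viewed as message passing on a modified graph. Jogl et al. (2023) construct such transformations for many architectures. Our framework adopts this viewpoint and bounds the size of every equivariant structural transformation that reaches NC-1-WL.

The closest earlier statement on the cost of triangle aggregation is due to Barceló et al. (2025). Their EB-1WL test is stronger than NC-1-WL and takes $O(\alpha m)$ time per iteration, where $\alpha$ is the arboricity. They remark that summing over all triangles polynomially faster would contradict conjectures in fine-grained complexity. That argument is conditional, and it leaves open whether a cheaper computation could be equally expressive. Our graphs have $T=\Theta(\alpha m)$, so Theorem 1 gives an unconditional $\Omega(\alpha m)$ bound for every equivariant wiring that matches either test.

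Tahmasebi et al. (2020) bound the number of subgraph encodings needed to count substructures in terms of the complexity of the encodings, and they derive conditional time bounds. Loukas (2020) and Aamand et al. (2022) bound communication capacity and message size. Our bounds allow messages of unlimited size.

Assigning a small support to each gate of a symmetric computation goes back to Blass et al. (1999) and Anderson and Dawar (2017); see also Dawar et al. (2025). The proof of Lemma 4 follows this idea. The circuits in those works respect a full symmetric group and are fixed before the graph is seen. Pago (2023) studies XOR-circuits that respect only the automorphisms of a base graph. Our wirings are likewise chosen after seeing the graph, and on $G_p$ we use a group of order only $O(n^3)$. The graph and the subgroup classification are classical. To our knowledge, their use for tight bounds on message passing is new. Appendix B gives further comparisons.

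## 6 Conclusions

Among networks with equivariant, feature-independent wirings, NC-GNN attains the power of NC-1-WL with the optimal worst-case number of extra messages and representations, up to constant factors. A better worst-case bound requires leaving this class, for example by breaking symmetry inside the computation or by choosing the wiring from the features.

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.
- M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.
- P. Barceló, F. Jogl, A. Kozachinskiy, M. Lanzinger, S. Neumann, and C. Rojas. Message passing on the edge: Towards scalable and expressive GNNs. arXiv:2510.13615, 2025.
- A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Annals of Pure and Applied Logic*, 1999.
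- L. Carlitz. A theorem on permutations in a finite field. *Proc. AMS*, 1960.
- A. Dawar, B. Pago, and T. Seppelt. Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740, 2025.
- B. Huppert. *Endliche Gruppen I*. Springer, 1967.
- F. Jogl, M. Thiessen, and T. Gärtner. Expressivity-preserving GNN simulation. *NeurIPS*, 2023.
- M. Liu, H. Yu, and S. Ji. Empowering GNNs via edge-aware Weisfeiler-Leman algorithm. *TMLR*, 2024. arXiv:2206.02059.
- A. Loukas. How hard is to distinguish graphs with graph neural networks? *NeurIPS*, 2020.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- B. Pago. Lower bounds for Choiceless Polynomial Time via symmetric XOR-circuits. arXiv:2302.05426, 2023.
- J. J. Seidel. A survey of two-graphs. *Colloquio Internazionale sulle Teorie Combinatorie*, 1976.
- B. Tahmasebi, D. Lim, and S. Jegelka. Counting substructures with higher-order graph neural networks: Possibility and impossibility results. arXiv:2012.03174, 2020.
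- D. E. Taylor. Regular 2-graphs. *Proc. London Math. Soc.*, 1977.
- P. Veličković. Message passing all the way up. arXiv:2202.11097, 2022.
- K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 3

Two nodes in the same fiber have determinant zero and are not adjacent. For nodes in different fibers, replacing one by the other node of its fiber flips the sign of $\chi(\det(u,v))$. Any two fibers are therefore joined by a perfect matching. Hence $G_p$ is $p$-regular, and three fibers induce a 2-regular graph on six nodes.

Choose one node from each of the three fibers, say $u,v,w$. The sign

$$\chi\bigl(\det(u,v)\det(v,w)\det(w,u)\bigr)$$

does not depend on the choice, since each replacement flips two factors. Choosing $v$ and $w$ adjacent to $u$ shows that the sign is $1$ exactly when the fibers induce two triangles. For the vectors $(1,0),(a,1),(b,1)$, it equals $\chi(a-b)$.

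By 2-transitivity, every pair of points lies in exactly $(p-1)/2$ coherent triples. So half of all triples are coherent, and the number of triangles is $\binom{p+1}{3}=|\Gamma|/3$. ∎

### A.2 Proof of Lemma 4

We use Dickson's classification (Huppert, 1967, Hauptsatz II.8.27). For a prime $p\ge5$, every proper subgroup of $\mathrm{PSL}_2(p)$ has at least one of the following properties:

- it has a normal subgroup of order $p$;
- it has a cyclic subgroup of index at most two whose order divides $(p-1)/2$ or $(p+1)/2$;
- it is isomorphic to $A_4$, $S_4$ or $A_5$.

For $H\le\Gamma$, let $D(H)\subseteq\mathbb P$ be the union of the $H$-orbits of size at most two. Note that $H'\le H$ implies $D(H)\subseteq D(H')$.

**Fact 1.** *A subgroup $H\le\Gamma$ with $|H|>60$ has one of three types:*

- *(a) $H=\Gamma$, and $D(H)=\emptyset$;*
- *(b) $D(H)=\{P\}$ for some point $P$, and $H$ is transitive on $\mathbb P\setminus\{P\}$;*
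- *(c) $|H|\le p+1$, $|D(H)|\le2$, and $D(H')=D(H)$ for all $H'\le H$ with $|H'|>60$.*

To see this, let $H$ be proper. Its order excludes $A_4$, $S_4$ and $A_5$. A subgroup of order $p$ fixes one of the $p+1$ points and is transitive on the others. If it is normal in $H$, then $H$ fixes that point, giving (b).

Otherwise $|H|\le p+1$, and $H$ has a cyclic normal subgroup $C$ of index at most two and order prime to $p$. A generator of $C$ is diagonalizable over $\mathbb F_{p^2}$, so it has exactly two fixed points on the projective line over $\mathbb F_{p^2}$. A nonidentity projective transformation fixes at most two points. Hence all nonidentity elements of $C$ have exactly these fixed points. Let $F$ consist of those that lie in $\mathbb P$. Then $F$ is $H$-invariant, and $C$ acts freely on $\mathbb P\setminus F$. If $H'\le H$ and $|H'|>60$, then $|H'\cap C|>30$, so every $H'$-orbit outside $F$ has more than 30 points. Thus $D(H')=F$, giving (c). This proves Fact 1.

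**Supports.** Let $\tilde\Gamma$ be the group of automorphisms of $S$ that extend elements of $\Gamma$. We write $g\in\Gamma$ for the image of $\tilde g\in\tilde\Gamma$. The stabilizer $\tilde\Gamma_a$ maps onto $\Gamma_a$, so a uniform element of the former gives a uniform element of the latter. For a wire $e$ from $s'$ to $s$, we have $\Gamma_e\le\Gamma_s\cap\Gamma_{s'}$.

The graph $G_p$ has $2(p+1)$ nodes and $2p(p+1)$ base wires, and all other nodes and base wires are fixed. Hence every node $v$ and every base wire $e$ satisfy

$$|\Gamma_v|\ge p(p-1)/4>p+1,\qquad|\Gamma_e|\ge(p-1)/4>60.\tag{3}$$

Thus (W), if assumed, holds for all wires, and (U), if assumed, holds for all units.

Put $D(s)=\emptyset$ if $s$ is an auxiliary unit that lies on no wire. Every other unit has $|\Gamma_s|>60$ under either assumption, and we put $D(s)=D(\Gamma_s)$. Always $|D(s)|\le2$. For a node $v$ of $G_p$, the group $\Gamma_v$ fixes $\pi(v)$, so $\pi(v)\in D(v)$.

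From now on, fix a histogram and consider only functions $z$ that have it. This set of functions is closed under $z\mapsto z\circ g$.

**Claim.** *Let $e$ be a wire from $s'$ to $s$, and let $g$ be uniform in $\Gamma_s$. The distribution of $(z\circ g)|_{D(s')}$ depends on $z$ only through $z|_{D(s)}$.*

We distinguish the types of $\Gamma_s$.

*Type (a).* By 2-transitivity, $g$ sends the at most two points of $D(s')$ to a uniform tuple of distinct points. The distribution is determined by the histogram.

*Type (b).* Write $D(s)=\{P\}$. We first check that $D(s')\setminus\{P\}$ has at most one point. Under (U), type (c) does not occur for units, so $|D(s')|\le1$. Under (W), we have $D(s)\cup D(s')\subseteq D(\Gamma_e)$, and the latter set has at most two points. Now $g$ fixes $P$ and sends any given other point to a uniform point of $\mathbb P\setminus\{P\}$. The distribution is determined by $z(P)$ and the histogram.

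*Type (c).* This occurs only under (W). By Fact 1, $D(s')\subseteq D(\Gamma_e)=D(s)$. Since $g$ preserves $D(s)$, only values of $z$ on $D(s)$ are involved. This proves the claim.

**Induction.** Let $c_z^{(\ell)}$ and $M_z^{(\ell)}$ be the colors and multisets for the features $x_z$. Since $\tilde g$ is an automorphism of $S$, Eq. (1) gives

$$c_z^{(\ell)}(\tilde gs)=c_{z\circ g}^{(\ell)}(s).\tag{4}$$

We prove the following two statements for every $\ell$.

1. For every unit $s$, there is a function $F_s^{(\ell)}$ with $c_z^{(\ell)}(s)=F_s^{(\ell)}(z|_{D(s)})$ for all $z$.
2. The multiset $M_z^{(\ell)}$ does not depend on $z$.

Statement 1 holds for $\ell=0$ because $\pi(v)\in D(v)$ for every node $v$ of $G_p$.

Assume statement 1 for $\ell$. For uniform $\tilde g\in\tilde\Gamma$, the unit $\tilde gs$ is uniform in the orbit of $s$. By Eq. (4), its color is $F_s^{(\ell)}((z\circ g)|_{D(s)})$. By 2-transitivity, the distribution of this color does not depend on $z$. So the multiset of colors on each orbit is independent of $z$, which gives statement 2 for $\ell$.

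Next, fix a unit $s$ and split its incoming wires into $\tilde\Gamma_s$-orbits. Take a wire $e$ from $s'$ to $s$. For uniform $\tilde g\in\tilde\Gamma_s$, the wire $\tilde ge$ is uniform in its orbit and carries

$$\Bigl(\lambda(e),\ F_{s'}^{(\ell)}\bigl((z\circ g)|_{D(s')}\bigr)\Bigr).$$

By the claim, the multiset carried by this orbit depends only on $z|_{D(s)}$. The other two components of Eq. (1) are covered by statements 1 and 2 for $\ell$. This proves statement 1 for $\ell+1$.

Statement 2 for all $\ell$ is the lemma. ∎

### A.3 Proof of Theorem 1

Let $G$ consist of $k$ disjoint copies of $G_p$. Its parameters follow from Lemma 3. In the first copy, let $x$ mark the fibers over a coherent triple and let $y$ mark the fibers over an incoherent triple. All other features are zero. Under $x$, a marked node has an edge between two marked neighbors. Under $y$, no marked node does. This proves part 1.

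For part 2, we must exclude that many copies share the same wires. Let $A=\Gamma\wr\mathrm{Sym}(k)\le\mathrm{Aut}(G)$, and let $\Gamma^{(i)}$ be the factor acting on copy $i$.

**Fact 2.** *Suppose that $A$ acts on a finite set $Z$ and that $|\Gamma^{(1)}a|\ge b>1$ for some $a\in Z$. Then $|Z|\ge kb/2$.*

This is clear for $k=1$, so let $k\ge2$. Put $J(a)=\{i:|\Gamma^{(i)}a|\ge b\}$. Each factor is normal in $\Gamma^k$, so $J$ is constant on $\Gamma^k$-orbits. If $J(a)\ne\{1,\dots,k\}$, then $J(a)$ has at least $k$ images under $\mathrm{Sym}(k)$. These give $k$ distinct $\Gamma^k$-orbits of size at least $b$, and we are done.

Suppose that $J(a)=\{1,\dots,k\}$. The orbit $\Gamma^ka$ splits into $q$ orbits of $\Gamma^{(1)}$, which we call blocks. They have a common size between $b$ and $|\Gamma|$. Let $N$ be the kernel of the action of $\Gamma^{(2)}\times\dots\times\Gamma^{(k)}$ on the set of blocks. A normal subgroup of a product of nonabelian simple groups is a product of some of the factors, so $N$ has this form.

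The group $N$ commutes with $\Gamma^{(1)}$, which is transitive on the block of $a$. The stabilizer of $a$ in $N$ therefore fixes this block pointwise. It is the kernel of $N$ on the block, so it is again a product of factors. No factor fixes $a$, so this stabilizer is trivial. Hence $|N|\le|\Gamma|$, and $N$ contains at most one factor.

It follows that $|\Gamma|^{k-2}$, and so $2^{k-2}$, divides $q!$. The exponent of $2$ in $q!$ is at most $q-1$. Thus $q\ge k-1\ge k/2$, and $|Z|\ge qb\ge kb/2$. This proves Fact 2.

Now let an equivariant wiring $S$ separate $x$ and $y$. Apply Lemma 4 to the first copy. Both (W) and (U) must fail, so there are an auxiliary wire $e$ with $|\Gamma_e|\le60$ and an auxiliary unit $s$ with $|\Gamma_s|\le p+1$.

Let $K$ be the group of automorphisms of $S$ that fix every node of $G$. Two extensions of the same element of $A$ differ by an element of $K$, and every extension normalizes $K$. Hence $A$ acts on the $K$-orbits of auxiliary wires and on the $K$-orbits of auxiliary units. The stabilizers of $Ke$ and $Ks$ in $\Gamma^{(1)}$ are $\Gamma_e$ and $\Gamma_s$.

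Fact 2 with $b=|\Gamma|/60$ gives at least $k|\Gamma|/120=T/40$ auxiliary wires. With $b=|\Gamma|/(p+1)$, it gives at least $kp(p-1)/4\ge m/5$ auxiliary units. ∎

### A.4 Proof of Corollary 2

By the prime number theorem for arithmetic progressions, the largest admissible prime not exceeding $w$ is $\Theta(w)$ for $w\ge257$.

For part 1, put $\mu=\min(m,T)$ and $\rho=T/\mu$. Then $1\le\rho\le\sqrt\mu$. Let $p$ be the largest admissible prime not exceeding $\max(257,\rho/2)$, so that $p=\Theta(\rho)$. Set

$$k=\bigl\lfloor\min\bigl(\mu/(2p^2),\ T/p^3\bigr)\bigr\rfloor.$$

Both terms in the minimum are $\Theta(\mu/\rho^2)$. If $\rho\ge514$, both are at least $1$, because $p\le\rho/2\le\sqrt\mu/2$. If $\rho<514$, then $p=257$ and $\mu>T/514$, so both are at least $1$ once $T$ exceeds an absolute constant. Thus $k\ge1$ and $k=\Theta(\mu/\rho^2)$.

The graph of Theorem 1 has at most $2kp^2\le m$ edges and at most $kp^3\le T$ triangles. Its lower bounds are $\Omega(kp^3)=\Omega(T)$ and $\Omega(kp^2)=\Omega(\mu)$.

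For part 2, take the largest admissible $p\le d$ and $k=\lfloor n/(2p+2)\rfloor\ge1$. ∎

### A.5 Proof of Theorem 5

If there are fewer than $T/20=|\Gamma|/60$ auxiliary wires, each of their groups $\Gamma_e$ has index less than $|\Gamma|/60$, so (W) holds. Likewise, fewer than $p(p-1)/2=|\Gamma|/(p+1)$ auxiliary units imply (U). All bijections have the same histogram, so Lemma 4 proves the last assertion.

After one NC-1-WL iteration, the color of a node over $P$ determines $z(P)$ and all pairs $\{z(Q),z(R)\}$ for which $\{P,Q,R\}$ is coherent. If $x_z$ and $x_{z'}$ are not distinguished, then $\sigma=(z')^{-1}\circ z$ therefore preserves coherence.

Choose $g\in\Gamma$ such that $g\sigma$ fixes $\infty$. By Lemma 3, $g\sigma$ is a permutation of $\mathbb F_p$ that preserves $\chi(a-b)$ for all $a,b$. By the theorem of Carlitz (1960), every such permutation of a prime field has the form $a\mapsto\alpha a+\beta$ with $\alpha$ a nonzero square. These maps lie in $\Gamma$. Hence $\sigma\in\Gamma$, and the two attributed graphs are isomorphic.

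The isomorphism classes are therefore exactly the $\Gamma$-orbits of bijections. This action is free, so there are $(p+1)!/|\Gamma|=2(p-2)!$ classes. ∎

### A.6 Proof of Theorem 6

**The graphs.** For $z:\mathbb P\to\{0,1\}$, form $H_z$ from $G_p$ by attaching to each node $v$ a path of length $3r+z(\pi(v))$. We call this path the *tail* of $v$ and name its node at depth $j$ by $(v,j)$, with $(v,0)=v$. Write $H_0$ and $H_1$ for the graphs of the two constant functions.

The graphs in the theorem are those of the indicator functions of a coherent triple and an incoherent triple. In each, the six nodes over the triple are exactly the nodes at distance $3r+1$ from the nearest leaf. After $3r+2$ iterations, the colors determine this property. One more iteration detects whether these nodes span a triangle. So NC-1-WL distinguishes the two graphs.

**Encoding the scheme in one wiring.** Let $X$ be the set of nodes of depth at most $2r$. Let $Y_v$ be the set of nodes of depth at least $r+1$ in the tail of $v$. Every anchor lies inside $X$ or inside some $Y_v$. The graph $B_{H_z}(X)$ is the same for all $z$. The graph $B_{H_z}(Y_v)$ lies within the tail of $v$ and depends only on $v$ and $z(\pi(v))$.

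Glue $S(H_0)$ and $S(H_1)$ along their parts anchored inside $X$, using the isomorphism induced by the identity. Call the shared units and wires *inner*. The remaining ones have *type* $0$ or $1$, according to their origin. Record this information in the labels. Finally, add a specially labeled *control wire* from each node $v$ of $G_p$ to every unit anchored inside $Y_v$. The result is a wiring $S^*$ over $G_p$, in which the tail nodes and tail edges count as auxiliary.

Given $z$, call a unit or wire *active* if it is inner, or if it is anchored inside some $Y_v$ and has type $z(\pi(v))$. The active elements form a copy of $S(H_z)$. Indeed, the identity maps identify $S(H_z)[X]$ with the inner part and $S(H_z)[Y_v]$ with $S(H_{z(\pi(v))})[Y_v]$. These identifications agree on $X\cap Y_v$ by compatibility with composition and restriction.

Run Eq. (1) on $S^*$ with the features $x_z$. After one round, every unit anchored inside $Y_v$ knows $z(\pi(v))$. Every other unit is inner and has only inner incoming wires. So each unit knows whether it is active, and it can recognize its active incoming wires by their labels. Active wires have active sources. By induction, the color of an active unit after $\ell+1$ rounds determines its color in $S(H_z)$ after $\ell$ rounds, through a map that does not depend on $z$. Consequently, if the scheme separates $H_z$ and $H_{z'}$, then $S^*$ separates $x_z$ and $x_{z'}$.

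**Applying Lemma 4.** The group $\Gamma$ acts on $H_0$ and $H_1$ by $(v,j)\mapsto(gv,j)$. By Definition 3, it acts on both wirings, and the two actions agree on the inner part. It therefore acts on $S^*$.

If $g$ fixes $v$, it is the identity on the tail of $v$. It then fixes the nodes and base wires of that tail, every element anchored inside $Y_v$, and every control wire from $v$. All these elements have stabilizers of order greater than $p+1$. The nodes and base wires of $G_p$ satisfy Eq. (3).

The remaining elements of $S^*$ are inner, and they are auxiliary in every $S(H_z)$. The group $\Gamma$ permutes them among themselves. If some $S(H_z)$ has fewer than $|\Gamma|/60=T/20$ auxiliary wires, then $S^*$ satisfies (W). If it has fewer than $p(p-1)/2$ auxiliary units, then $S^*$ satisfies (U). In either case, Lemma 4 shows that $S^*$ does not separate the two indicator features, so the scheme does not separate the two graphs. ∎

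## B More Comparisons with Related Work

### B.1 NC-GNN *vs.* Structural Features and Attention

Liu et al. (2024) argue that NC-GNN captures information missed by triangle counts and by handcrafted structural coefficients. Theorem 1 extends this to all invariant structural features of nodes and node pairs at once. Such features are labels on nodes and on wires between nodes. They use no auxiliary units, so they cannot match NC-1-WL, even with attention between all pairs. Adding a representation for each pair that communicates with its two ends uses only $O(n^2)$ wires. For large $p$, this also fails on $G_p$.

### B.2 NC-1-WL *vs.* 3-WL

The 3-WL algorithm has an equivariant wiring with $O(n^3)$ wires. Use one unit for each triple, which receives the features of its three nodes. Add one unit for each choice of a coordinate and of the values of the other two coordinates. It collects the colors of the corresponding $n$ triples and returns their multiset to them. On $G_p$, this is within a constant factor of the number of wires needed to match a single NC-1-WL iteration.

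### B.3 Scope of the Assumptions

Some restriction on preprocessing is necessary. An unrestricted procedure that reads both the graph and its features could write the isomorphism type into a label. Without equivariance, distinct node labels would separate all feature assignments with no auxiliary wires. The same labeling is equivariant on a graph with no nontrivial automorphism, so our bounds are inherently worst-case bounds.

Finally, each coordinate of the neighbor-communication term equals $\frac12\mathrm{diag}(\boldsymbol A\boldsymbol F\boldsymbol A)$, where $\boldsymbol A$ is the adjacency matrix and $\boldsymbol F$ holds the edge messages. Fast matrix multiplication evaluates this expression in subcubic time. Theorem 1 shows that no such evaluation can be organized as an equivariant wiring of subcubic size on $G_p$.
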